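# PSS: Pose-Specific Smoothing for Optimal Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be certified against a semantic transformation by averaging its predictions over random transformation parameters. The main theorem of TSS (Li et al., 2021) gives such a certificate when every input receives the same parameter noise. We let the noise depend on the pose of the input, and determine how large a radius can then be certified.

For every connected $m$-dimensional Lie group acting properly, noise of magnitude $D$ certifies a radius of order $D\log(p_A/p_B)/\log(1/p_B)$, where $p_A,p_B$ bound the two leading class probabilities. For free actions of noncompact groups this order is optimal, and the certificate is computed exactly from $m+1$ classifier calls. On non-amenable groups, such as linear and projective maps, the TSS radius stays bounded for every noise distribution, so the gain is unbounded.

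For $n\times n$ linear maps we give an explicit scheme and find the dependence on dimension. At confidence $p$ bounded away from one, radius $\sigma(2p-1)$ costs noise of magnitude $\sigma n+\min\{\sigma,\sigma^2\}n^{3/2}$, up to a factor $O(\log n)$.

## 1 Introduction

Changes of lighting, colour or geometry can overturn a prediction while preserving the meaning of the input. The TSS framework of Li et al. [1] defends against them by smoothing in parameter space. Its main theorem is a Neyman–Pearson condition, which cannot be improved once the noise and the two class probabilities are given. Later certificates for resolvable transformations [2, 3] share one design choice with it: the law of the random parameter does not depend on the input.

*For a given amount of noise, what is the largest radius that smoothing can certify against a resolvable transformation?*

We answer this question for transformations that form a Lie group, using **P**ose-**S**pecific **S**moothing (**PSS**). Our contributions are as follows.

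1. We give a closed-form certificate for every connected Lie group whose radius is linear in the noise magnitude (Theorem 1). For free proper actions it needs $m+1$ classifier calls and has no sampling error.
2. We prove that its dependence on the noise magnitude and on both class probabilities is optimal. On non-amenable groups it exceeds *every* instance of the TSS certificate by an unbounded factor (Theorem 2).
3. For linear maps we construct an explicit scheme, **PSS-L** (Theorem 3). We prove a lower bound against all schemes that matches it within $O(\log n)$ at every noise level, and within a constant at low and high levels (Theorem 4).

The paper is theoretical. All proofs are in the appendices.

## 2 Background

**The TSS certificate.** A transformation $\phi$ is resolvable if $\phi(\phi(x,\alpha),\beta)=\phi(x,\gamma_\alpha(\beta))$ for a suitably regular map $\gamma_\alpha$. Given noise $\varepsilon$, let
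$$\xi(p)=\inf\{\mathbb E f(\gamma_\alpha(\varepsilon)):\ 0\le f\le1,\ \mathbb Ef(\varepsilon)\ge p\}$$
be the Neyman–Pearson bound. Suppose that the top smoothed class probability at $x$ is at least $p_A$ and that all others are at most $p_B$. Theorem 1 and Corollary 1 of [1] show that the attack $\alpha$ fails whenever
$$\xi(p_A)+\xi(1-p_B)>1.\tag{1}$$

**Amenability.** A Lie group $H$ is amenable if it carries probability measures $\mu_j$ with $\|\mu_jc-\mu_j\|\to0$ in total variation for every $c\in H$. Solvable groups are amenable, including brightness–contrast and the triangular matrices. The linear group $\mathrm{GL}_n(\mathbb R)$ is not amenable for $n\ge2$. It describes colour mixing of images and linear deformation of point clouds, both of which are exactly resolvable.

## 3 Threat Model & PSS Overview

### 3.1 Threat Model and Certification Goal

**Transformations.** A Lie group $G$ acts measurably on the right of a standard Borel input space $\mathcal X$. We write $\phi(x,\alpha)=x\alpha$, so $\gamma_\alpha(\beta)=\alpha\beta$. The attacker chooses any $\alpha$ of length $|\alpha|<R$. In Section 4, $G$ is connected of dimension $m\ge1$, and $|\alpha|$ is the distance to the identity in a left-invariant Riemannian metric.

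**Smoothing schemes.** A *scheme* is a Markov kernel $x\mapsto Q_x$ from $\mathcal X$ to $G$. Let $M_x$ be the law of $x\varepsilon$ for $\varepsilon\sim Q_x$, and write $M_xf=\int f\,dM_x$. Given base scores $p(y\mid\cdot)$, the smoothed classifier returns the class that maximizes $M_x\,p(y\mid\cdot)$. A scheme is *fixed* if $Q_x$ does not depend on $x$.

**Definition 1 (Certified radius).** Let $0<p_B<p_A\le1-p_B$. A scheme *certifies radius $R$ at $(p_A,p_B)$* if, for all $x$, all $|\alpha|<R$ and all measurable $f_A,f_B:\mathcal X\to[0,1]$,
$$M_xf_A\ge p_A\ \text{ and }\ M_xf_B\le p_B\quad\Longrightarrow\quad M_{x\alpha}f_A>M_{x\alpha}f_B .$$

Taking $f_A,f_B$ to be class scores shows that the prediction cannot change within radius $R$. Every radius obtained from (1) is certified by a fixed scheme in this sense.

**Challenges.** As in [1], we compare schemes at equal noise magnitude and equal confidence. Two difficulties arise.

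- **(C1)** On a non-amenable group, no distribution is close to all of its nearby translates. Widening a fixed noise eventually stops helping.
- **(C2)** If the noise depends on the input, an attack also changes the noise. The certificate must cover this change.

### 3.2 Framework Overview

**Definition 2 (Pose).** A *pose* is a Markov kernel $x\mapsto\pi_x$ from $\mathcal X$ to $G$ such that $g\sim\pi_x$ implies $g\alpha\sim\pi_{x\alpha}$. It is *deterministic* if each $\pi_x$ is a point mass.

For brightness and contrast, the mean and standard deviation of a nonconstant image give a deterministic pose. Every proper continuous action on a locally compact second countable space has a pose, obtained by weighting Haar measure with a cut-off function. If the action is also free, a Borel cross-section gives a deterministic pose.

Undoing the pose completely would give exact invariance, but it can move an input arbitrarily far. PSS moves each input by a bounded amount. It uses the pose only to send nearby inputs to common destinations.

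## 4 PSS: Certification for Lie Groups of Transformations

**Theorem 1.** There is a constant $c>0$, depending only on $G$ and its metric, with the following property. For every action with a pose and all $D,\eta>0$, some scheme with $|\varepsilon|\le D$ certifies, at every $(p_A,p_B)$, the radius
$$R=\frac{cD}{\log(1+(m+1)/\eta)}\,\log\frac{p_A+\eta}{p_B+\eta}.\tag{2}$$
If the pose is deterministic, each $Q_x$ is supported on at most $m+1$ points. If $G$ is amenable, a fixed scheme with $|\varepsilon|\le D$ also attains (2), for every action.

The scheme places anchors in $G$ so that each pose uses at most $m+1$ of them. Their weights change slowly with the pose, which addresses **(C2)**. The anchors need not be translation invariant, which addresses **(C1)**. With a deterministic pose the class probabilities are finite sums, so no Monte Carlo estimate is needed.

To tune the scheme to a confidence level, put
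$$\Gamma=\frac{\log(p_A/p_B)}{\log(1/p_B)}$$
and take $\eta=p_B$. Since $(p_A+p_B)/(2p_B)\ge\sqrt{p_A/p_B}$ and $p_B<1/2$, formula (2) gives
$$R\ge\frac{c}{2+2\log_2(m+2)}\,D\,\Gamma .$$

The next theorem shows that this order is optimal, and compares it with TSS.

**Theorem 2.** Suppose that some input has trivial stabilizer.

- **(a)** If $G$ is noncompact, no scheme with $|\varepsilon|\le D$ certifies a radius above $4D\Gamma$.
- **(b)** If $G$ is non-amenable, no fixed scheme, of any magnitude, certifies a radius above $C_G\log(1/p_B)$.
- **(c)** A finitely supported fixed scheme certifies no positive radius. For $G=\mathbb R^m$ and $2p-1<1/m$, a scheme of bounded magnitude with at most $m$ support points per input certifies no positive radius at $(p,1-p)$.

Thus, for a noncompact group acting freely and properly, fixed noise attains the optimal order at all noise levels exactly when the group is amenable.

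## 5 PSS-L: Linear Transformations

The constant in Theorem 1 hides the dependence on dimension. We now determine it for $G=\mathrm{GL}_n(\mathbb R)$, $n\ge2$, acting on $\mathcal X=\mathbb R^{d\times n}$, $d\ge n$, by matrix multiplication. The rows of $x$ may be points, pixel colours or feature vectors.

We measure distortion through the singular values $s_i$:
$$|\alpha|=\Big(\sum_i\log^2s_i(\alpha)\Big)^{1/2}.$$
This is the standard distance on $\mathrm{GL}_n/\mathrm O(n)$. It is subadditive and vanishes on orthogonal maps. In line with the variance comparison of [1], we measure noise by its *RMS magnitude* $\sup_x(\mathbb E_{Q_x}|\varepsilon|^2)^{1/2}$.

### 5.1 The Smoothing Scheme

Let $H$ be the group of upper triangular matrices with positive diagonal. Scan the rows of $x$, keeping each row that is linearly independent of those already kept. Complete the kept rows, by a fixed measurable rule, to an invertible matrix $g$ in which they come last. Factor $g=bk$ with $b\in H$ and $k\in\mathrm O(n)$. The noise is
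$$\varepsilon=k^{-1}au,$$
where $a,u\in H$ are independent and are drawn as follows.

Fix $\sigma>0$, and put $L=\log(1+6\pi n\sigma)$ and $\rho_i=(n+1)/2-i$. Let $\zeta_i,\zeta_{ij}$ be independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$.

- If $\sigma\ge1/4$, use blocks of size one. Set $a=\mathrm{diag}(e^{y_i})$ with $y_i=(2\pi\sigma+L)\rho_i+2\pi\sigma\zeta_i$.
- If $\sigma<1/4$, put $\nu=1/(2\sigma^2)$ and $l=\lfloor\nu/2\rfloor-1$. Split the coordinates into $K=\lceil n/l\rceil$ consecutive blocks of size at most $l$. The matrix $a$ is block diagonal with $j$-th block $e^{(K-j)L}A_j$. The $A_j$ are independent and upper triangular with positive diagonal, and $\nu A_jA_j^\top$ is standard Wishart with $\nu$ degrees of freedom.

In both cases $u$ is the identity plus entries $\zeta_{ij}/n$ in all positions above the diagonal blocks.

### 5.2 Certificate and Optimality

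Define
$$F_n(\sigma)=\sigma n+\min\{\sigma,\sigma^2\}\,n^{3/2}.$$

**Theorem 3.** At every $(p_A,p_B)$, PSS-L certifies the radius
$$R=\sigma\big(\arcsin\sqrt{p_A}-\arcsin\sqrt{p_B}\big)\ \ge\ \sigma(p_A-p_B).$$
Its RMS magnitude is at most $CF_n(\sigma)\log n$ for an absolute constant $C$. The factor $\log n$ can be omitted if $\sigma\le1/(4\sqrt n)$ or $\sigma\ge\log n$.

The factorization turns any attack into a triangular one of the same length. The randomness of $a$ hides the block diagonal part of that attack. The gaps between the blocks shrink the remaining part until $u$ can hide it.

**Theorem 4.** Fix $p_0<1$. There are $c,C>0$, depending only on $p_0$, such that the following holds for all $n\ge2$, $\sigma>0$ and $1/2<p\le p_0$. Suppose that a scheme certifies radius $\sigma(2p-1)$ at $(p,1-p)$.

- **(a)** Its RMS magnitude is at least $cF_n(\sigma)$.
- **(b)** If it is fixed, then $\sigma\le C/\sqrt n$.

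Together the two theorems give the least RMS magnitude needed to certify radius $\sigma(2p-1)$.

| Regime | Optimal magnitude | Fixed noise (TSS) |
|---|---|---|
| $\sigma\ll n^{-1/2}$ | $\Theta(\sigma n)$ | no better |
| $n^{-1/2}\ll\sigma<\log n$ | $\min\{\sigma,\sigma^2\}n^{3/2}$, up to $O(\log n)$ | impossible |
| $\sigma\gg\log n$ | $\Theta(\sigma n^{3/2})$ | impossible |

### 5.3 Discussion

The gain in radius concerns non-amenable groups, beyond the noise level at which fixed noise saturates. For amenable groups or small noise, the advantage we claim is exact evaluation from $m+1$ calls. The magnitude in Section 5 does not charge for orthogonal maps. Our comparisons hold at equal confidence and do not predict the confidence of a trained model. Transformations with interpolation error are not covered.

## 6 Related Work

**Smoothing for semantic transformations.** The Neyman–Pearson analysis of Cohen et al. [4] was carried to transformation parameters in [1, 5]. The closest later works are General Lipschitz [2], for compositions of resolvable transformations, and TPC [3], for linear maps of point clouds. Both draw their parameters from a fixed law. Methods that add pixel noise [9] or collect further statistics [10, 11] lie outside Definition 1. Input-dependent and deterministic smoothing for additive attacks appear in [12] and [13], respectively. A pose is essentially a weighted frame in the sense of [14].

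**Geometry of groups.** Replacing one almost invariant measure by a slowly varying family is the idea of Yu's property A [15]. Theorem 1 combines the covers of Higes and Peng [6] with partitions of unity as in [16] and exponential weights as in [17]. Its amenable case is close to Tessera's linear isoperimetric profile [7]. The bounds on fixed noise, Theorems 2(b) and 4(b), are short consequences of classical spectral gaps [8] and are included for comparison. The covering argument in Theorem 2(c) is familiar from rounding schemes [18].

**Statistics and analysis.** That triangular equivariance can beat full linear equivariance goes back to James and Stein [19], and our averaging lemma is a Hunt–Stein argument. In differential privacy, Chang et al. [20] find a privacy floor for heat diffusion on certain noncompact manifolds. Jiang et al. [21] wrap Gaussian noise at a base point, which does not bound the displacement uniformly over inputs. The proof of Theorem 4(a) uses the known relation between two Laplacians on $H$ [22], and the supersolution method for Hardy inequalities [23].

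## 7 Conclusion

Letting the noise follow the pose of the input gives certificates of optimal order for Lie groups of transformations, including radii that no fixed noise can certify. For linear maps, the cost in noise has three regimes. We leave open whether the logarithm in the middle regime is necessary.

## A Auxiliary Lemmas

In all lower bounds we identify a free orbit with $G$, so that $M_g=gQ_g$. We write $\mathrm{TV}(P,P')=\sup_U|P(U)-P'(U)|$, and $\lambda$ for the left regular representation on $L^2$ of left Haar measure. If $P$ has density $\psi^2$ with $\psi\ge0$, then $\sqrt{st}\ge\min\{s,t\}$ gives
$$\langle\lambda(\alpha)\psi,\psi\rangle\ge1-\mathrm{TV}(P,\alpha P).\tag{3}$$
Multiplying on the right by an independent, absolutely continuous element gives $P$ a density and does not increase $\mathrm{TV}(P,\alpha P)$.

**Lemma 1.** Suppose that a scheme certifies $R$ at $(p_A,p_B)$, and let $|\alpha|<R$.

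- (i) For every measurable $U$, we have $M_{x\alpha}(U)<(p_A/p_B)\max\{M_x(U),p_B\}$. Moreover, $\mathrm{TV}(M_x,M_{x\alpha})\le1-p_B$.
- (ii) If $(p_A,p_B)=(p,1-p)$, then $\mathrm{TV}(M_x,M_{x\alpha})\le2p-1$.

*Proof.* Put $s=M_x(U)$ and $s'=M_{x\alpha}(U)$.

(i) Take $f_A\equiv p_A$ and $f_B=p_B1_U/\max\{s,p_B\}$ in Definition 1. This gives the first claim. If $s\le p_B$, it yields $s'<p_A\le1-p_B$. If $s>p_B$, then $s'-s<1-p_B$.

(ii) If $s\ge p$, take $f_A=(p/s)1_U$ and $f_B=1-f_A$. Then $s'>s/(2p)$, so $s-s'\le2p-1$. If $1-s'\ge p$, argue in the same way with $U^c$ and the two inputs exchanged. In the remaining case, $s-s'<p-(1-p)$. ∎

**Lemma 2 (Averaging).** Let $H$ be a closed amenable subgroup of $G$. Let $(W_g)_{g\in H}$ be a measurable family of measures on $G$ of bounded mass, with $\{g^{-1}W_g\}$ uniformly tight. There is a weak limit $V$ of mixtures of the measures $g^{-1}W_g$ with the following property. If $c\in H$ and
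$$W_{gc}f\le A\,W_gf+A'$$
for all $g\in H$ and all Borel $f:G\to[0,1]$, then $(cV)f\le A\,Vf+A'$ for all such $f$.

*Proof.* Take $\mu_j$ as in Section 2. By Prokhorov's theorem we may assume that $V_j=\int g^{-1}W_g\,d\mu_j(g)$ converges weakly to some $V$. Now
$$\int g^{-1}W_{gc}\,d\mu_j(g)=c\int h^{-1}W_h\,d(\mu_jc)(h).$$
This differs from $cV_j$ by $o(1)$ in total variation, so it converges weakly to $cV$. Apply the hypothesis to $f(g^{-1}\cdot)$ and integrate against $\mu_j$. The claim follows for continuous $f$, and then for Borel $f$ by approximation in $L^1(V+cV)$. ∎

## B Proofs for General Lie Groups

### B.1 Proof of Theorem 1

We use the theorem of Higes and Peng [6, main theorem with Proposition 2.4 and Corollary 4.5] in the following form. There is $C_0$ such that, for every $s>0$, the group $G$ is covered by $m+1$ families of sets of diameter at most $C_0s$, and distinct sets in one family are at distance at least $s$.

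**Anchors and weights.** Take $s=D/(C_0+\frac12)$. List the nonempty sets of the cover as $U_i$, choose $z_i\in U_i$, and put
$$w_i(g)=\big(1-2\,\mathrm{dist}(g,U_i)/s\big)_+ .$$
At each $g$, some $w_i(g)$ equals $1$, and at most one per family is positive. If $w_i(g)>0$, then $|g^{-1}z_i|\le D$. With $\theta=\log(1+(m+1)/\eta)$, define
$$W_g=\sum_i\big(e^{\theta w_i(g)}-1\big)\delta_{z_i}.$$
Its mass lies between $(m+1)/\eta$ and $(m+1)^2/\eta$.

Let $t=2\theta|\alpha|/s$. Since $w_i$ is $(2/s)$-Lipschitz,
$$e^{\theta w_i(g\alpha)}-1\le e^t\big(e^{\theta w_i(g)}-1\big)+e^t-1.$$
Multiply by $f(z_i)\in[0,1]$ and sum over the at most $m+1$ indices with $w_i(g\alpha)>0$. Together with the same argument for $g$ and $g\alpha$ exchanged, this gives
$$e^{-t}\le\frac{W_{g\alpha}f+m+1}{W_gf+m+1}\le e^t.\tag{4}$$

**The scheme.** Let $V_x=\int g^{-1}W_g\,\pi_x(dg)$ and $Q_x=V_x/V_x(G)$. Then $|\varepsilon|\le D$, and a deterministic pose gives at most $m+1$ support points.

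For $f:\mathcal X\to[0,1]$, put $S_xf=\int f(x\varepsilon)\,V_x(d\varepsilon)$ and $f_g(z)=f(xg^{-1}z)$. Definition 2 gives
$$S_xf=\int W_gf_g\,\pi_x(dg),\qquad S_{x\alpha}f=\int W_{g\alpha}f_g\,\pi_x(dg).$$
Hence (4) also holds for $S_x$ and $S_{x\alpha}$. Let $Z=V_x(G)\ge(m+1)/\eta$. For $f_A,f_B$ as in Definition 1,
$$\frac{S_{x\alpha}f_A+m+1}{S_{x\alpha}f_B+m+1}\ge e^{-2t}\,\frac{p_AZ+m+1}{p_BZ+m+1}\ge e^{-2t}\,\frac{p_A+\eta}{p_B+\eta}.$$
The right side exceeds $1$ when $|\alpha|$ is below the radius (2) with $c=1/(4C_0+2)$. Since $M_{x\alpha}$ is a positive multiple of $S_{x\alpha}$, the certificate follows.

**Amenable groups.** Apply Lemma 2 to (4) with $H=G$, for both $\alpha$ and $\alpha^{-1}$. We obtain a measure $V$ on $\{|\varepsilon|\le D\}$, of mass at least $(m+1)/\eta$, such that $V$ and $\alpha V$ satisfy (4). The last computation then applies with $V_x=V$ for all $x$. ∎

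### B.2 Proof of Theorem 2

Let $R$ be a certified radius.

(a) Take $0<r<R$ and $j=\lfloor2D/r\rfloor+1$. Since $G$ is complete and noncompact, there is $g$ with $|g|=jr>2D$. The closed ball $U$ of radius $D$ about $g$ has $M_e(U)=0$ and $M_g(U)=1$.

Apply Lemma 1(i) along $j$ equal steps of a geodesic. This gives $1\le p_B(p_A/p_B)^j$, so $j\ge1/\Gamma>1$. Hence $1/\Gamma\le j\le2(j-1)\le4D/r$. Let $r\uparrow R$.

(b) By Lemma 1(i) and (3), some unit vector $\psi$ satisfies $\langle\lambda(\alpha)\psi,\psi\rangle\ge p_B$ for all $|\alpha|<R$. Let $\mu$ be a symmetric, absolutely continuous probability measure whose support is the closed unit ball. This support generates $G$. On a non-amenable group, such a measure has $\kappa:=\|\lambda(\mu)\|<1$ by [8].

For every integer $0\le j<R$ we get $p_B\le\langle\lambda(\mu)^j\psi,\psi\rangle\le\kappa^j$. Thus $R\le1+\log(1/p_B)/\log(1/\kappa)$, and $p_B<1/2$ gives the claim.

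(c) If $P$ is finitely supported, then $P$ and $\alpha P$ are mutually singular for all but finitely many $\alpha$. For $R>0$ this contradicts Lemma 1(i).

Now let $G=\mathbb R^m$, let $0<r<R$, and suppose that each $M_g$ has at most $m$ support points. The sets $U_z=\{g:M_g(\{z\})\ge1/m\}$ cover $\mathbb R^m$ and have uniformly bounded diameter. By Lemma 1(ii), $M_g(\{z\})>0$ throughout the open $r$-neighbourhood of $U_z$. These neighbourhoods form a uniformly bounded open cover in which no point lies in $m+1$ sets. This contradicts Lebesgue's covering theorem. ∎

## C Proof of Theorem 3

Matrix norms are Frobenius norms unless marked otherwise. We write $\mathrm{sym}\,E=(E+E^\top)/2$ and $\omega=\|\rho\|$, so that $\omega^2=n(n^2-1)/12$. From $\log^2z\le z+z^{-1}-2$ we have
$$4|b|^2\le\|b\|^2+\|b^{-1}\|^2-2n\qquad(b\in\mathrm{GL}_n).\tag{5}$$

**Step 1: reduction to triangular attacks.** The output is $x\varepsilon=xg^{-1}b\,au$. If $x$ has rank $r$, then $xg^{-1}$ is supported on its last $r$ columns. These columns, and the last $r$ rows of $b$, do not depend on how the kept rows were completed. So neither does the output.

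For the input $x\alpha$ we may therefore use $g\alpha=b'k'$. Let $P$ be the law of $au$. Then $M_x$ and $M_{x\alpha}$ are the images of $P$ and $cP$ under the same map $h\mapsto xg^{-1}bh$, where
$$c=b^{-1}b'=k\alpha k'^{-1}\in H,\qquad|c|=|\alpha|.$$

**Step 2: an infinitesimal bound.** Let $\Psi^2$ be the density of $P$. We claim that every upper triangular $E$ satisfies
$$2\|d\lambda(E)\Psi\|\le\|\mathrm{sym}\,E\|/\sigma.\tag{6}$$

Write $E=E_0+N$, with $E_0$ block diagonal and $N$ supported above the blocks. Then $\|\mathrm{sym}\,E\|^2=\|\mathrm{sym}\,E_0\|^2+\|N\|^2/2$. In the coordinates $(a,u)$, left Haar measure is the product of left Haar measure in $a$ and Lebesgue measure in $u$. Left multiplication by $e^{tE}$ has velocity
$$\dot a=E_0a,\qquad\dot u=\tilde Nu,\qquad\text{where }\tilde N=a^{-1}Na.$$

The function $\Psi$ is locally Lipschitz. Hence $4\|d\lambda(E)\Psi\|^2$ is the second moment of the score
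$$T_0+n\sum_{i,j}(\tilde Nu)_{ij}\,\tau(\zeta_{ij}),$$
where $T_0$ is the score of $a$ and $\tau(t)=-2\pi\tan\pi t$. The variables $\tau(\zeta)$ have mean zero and variance $4\pi^2$.

The coefficient $(\tilde Nu)_{ij}$ depends only on $a$ and on rows of $u$ below row $i$. So all cross terms vanish, as one sees by first integrating a variable $\zeta_{ij}$ with the smaller row index. Since $\|u-I\|^2\le1/8$, we have $\|u\|_{\rm op}^2\le2$. Therefore
$$4\|d\lambda(E)\Psi\|^2\le\mathbb ET_0^2+8\pi^2n^2\,\mathbb E\|\tilde N\|^2.$$
By the choice of $L$, (6) follows once we show
$$\mathbb ET_0^2=\|\mathrm{sym}\,E_0\|^2/\sigma^2,\qquad\mathbb E\|\tilde N\|^2\le2e^{-2L}\|N\|^2.$$

For $\sigma\ge1/4$, both statements hold because the $y_i$ are independent with Fisher information $1/\sigma^2$, and $y_i-y_{i+1}\ge L$.

For $\sigma<1/4$, put $S_j=A_jA_j^\top$, a matrix of size $l_j\le l$. The density of $A_j$ with respect to left Haar measure is proportional to $(\det S_j)^{\nu/2}e^{-\nu\,\mathrm{tr}S_j/2}$. The block $E_j$ of $E_0$ thus contributes the score $-\nu\,\mathrm{tr}(E_j(S_j-I))$, with mean zero and variance $2\nu\|\mathrm{sym}\,E_j\|^2$. This gives the first statement. The second follows from the independence of the blocks and the Wishart moments
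$$\mathbb ES_j=I,\qquad\mathbb ES_j^{-1}=\frac{\nu}{\nu-l_j-1}I\preceq2I.$$

**Step 3: integration.** Write $c=e^Sk_0$ with $S$ symmetric and $k_0$ orthogonal, so that $\|S\|=|c|$. Factor $e^{tS}=c_tk_t$ with $c_t\in H$ and $k_t$ orthogonal. Then $c_0=I$ and $c_1=c$. With $E_t=c_t^{-1}\dot c_t$,
$$S=k_t^{-1}E_tk_t+k_t^{-1}\dot k_t.$$
The last term is skew-symmetric, so $\|\mathrm{sym}\,E_t\|=|c|$.

By (6), the curve $\lambda(c_t)\Psi$ on the unit sphere has length at most $|\alpha|/(2\sigma)$. The Hellinger angle $\arccos\int\sqrt{dP\,d(cP)}$ obeys the same bound. This angle does not increase under Markov kernels. Passing to Bernoulli laws, we get for every $f:\mathcal X\to[0,1]$
$$\big|\arcsin\sqrt{M_xf}-\arcsin\sqrt{M_{x\alpha}f}\big|\le|\alpha|/(2\sigma).$$
Applying this to $f_A$ and $f_B$ gives the stated radius. It is at least $\sigma(p_A-p_B)$ because $\arcsin\sqrt p$ has derivative at least $1$.

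**Step 4: magnitude.** Mirsky's inequality gives $\sum_i(s_i(u)-1)^2\le1/8$, so $|u|\le1$.

For $\sigma\ge1/4$ we have $L\le\log n+6\pi\sigma$, and hence
$$|\varepsilon|\le(2\pi\sigma+L)\omega+\pi\sigma\sqrt n+1\le C(\sigma+\log n)n^{3/2}.$$
In this range $F_n(\sigma)\ge\sigma n^{3/2}/4$, so the claims follow.

For $\sigma<1/4$, inequality (5) and the Wishart moments give $\mathbb E|A_j|^2\le\sigma^2l_j(l_j+1)$. Also $l\ge\nu/4$, so $K-1<8n\sigma^2$. The RMS magnitude is at most
$$\sigma\sqrt{n(n+1)}+(K-1)L\sqrt n+1_{\{K>1\}}\le CF_n(\sigma)\log n.$$
If $\sigma\le1/(4\sqrt n)$, then $K=1$ and only the first term remains. ∎

## D Proof of Theorem 4

In this appendix $m=\dim H=n(n+1)/2\ge3$. The matrices $E_{ii}=e_ie_i^\top$ and $E_{ij}=\sqrt2\,e_ie_j^\top$, $i<j$, are orthonormal for the norm $\|\mathrm{sym}\,E\|$. With the corresponding left-invariant metric, $H$ is the symmetric space $\mathrm{GL}_n/\mathrm O(n)$, and $|b|$ is the distance from $I$. On functions of the log singular values $y_1>\dots>y_n$, its Laplacian has the standard form
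$$\mathcal L=J^{-1}\mathrm{div}(J\nabla\,\cdot),\qquad J=\prod_{i<j}\sinh(y_i-y_j).$$

### D.1 An Uncertainty Inequality

**Lemma 3.** Every real $\chi\in W^{1,2}(H)$ satisfies
$$\int|\nabla\chi|^2\ge\int\Big(\omega^2+\frac{(m-2)^2}{4|b|^2}\Big)\chi^2 .$$

*Proof.* Let $\Delta=\prod_{i<j}(y_i-y_j)$, and let $\nabla^2$ be the Euclidean Laplacian in $y$. For distinct $i,j,k$, the cyclic sum of $\coth(y_i-y_j)\coth(y_i-y_k)$ is $1$, and that of $(y_i-y_j)^{-1}(y_i-y_k)^{-1}$ is $0$. Differentiation therefore gives
$$\frac{\nabla^2J^{1/2}}{J^{1/2}}=\omega^2-\frac12\sum_{i<j}\frac1{\sinh^2(y_i-y_j)},\qquad\frac{\nabla^2\Delta^{1/2}}{\Delta^{1/2}}=-\frac12\sum_{i<j}\frac1{(y_i-y_j)^2}.$$

The function $v=(\Delta/J)^{1/2}\|y\|^{-(m-2)/2}$ is positive and smooth on $H\setminus\{I\}$, because $J/\Delta$ is the Jacobian of the Riemannian exponential map. Using the homogeneity of $\Delta$, we obtain
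$$-\frac{\mathcal Lv}{v}=\omega^2+\frac{(m-2)^2}{4\|y\|^2}+\frac12\sum_{i<j}\Big(\frac1{(y_i-y_j)^2}-\frac1{\sinh^2(y_i-y_j)}\Big).$$
The last sum is nonnegative. For $\chi\in C_c^\infty(H\setminus\{I\})$, integration by parts gives
$$\int|\nabla\chi|^2+\int\frac{\mathcal Lv}{v}\chi^2=\int v^2|\nabla(\chi/v)|^2\ge0.$$
Such functions are dense in $W^{1,2}$, since $H$ is complete and $m\ge3$. ∎

For $t\ge0$, define
$$\mathcal E_t(f)=\sum_{i\le j}e^{-2t(j-i)}\|d\lambda(E_{ij})f\|^2 .$$

**Lemma 4.** If $f\in L^2(H)$ is real, $\mathcal E_t(f)<\infty$ and $T>0$, then
$$\|f1_{\{|b|\le T\}}\|\le\frac{2(T+t\omega)}{m-2}\,\mathcal E_t(f)^{1/2}.$$

*Proof.* First let $t=0$. Inversion $b\mapsto b^{-1}$ preserves $|b|$. It induces a unitary map $f\mapsto\chi$ that carries $\lambda$ to the right regular representation.

Let $X_E$ be the left-invariant vector field of $E$. Its divergence is $-\mathrm{tr}\,\mathrm{ad}E=-2\langle\rho,\mathrm{diag}\,E\rangle$. The skew-adjoint generator of the right regular representation is therefore $X_E-\langle\rho,\mathrm{diag}\,E\rangle$, and
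$$\|X_E\chi\|^2=\|d\lambda(E)f\|^2+\langle\rho,\mathrm{diag}\,E\rangle^2\|\chi\|^2.$$
Summing over the basis gives $\mathcal E_0(f)=\int|\nabla\chi|^2-\omega^2\|\chi\|^2$. Lemma 3 now gives the claim.

For general $t$, let $a=\exp(-t\,\mathrm{diag}\,\rho)$. Since $aE_{ij}a^{-1}=e^{-t(j-i)}E_{ij}$, we have $\mathcal E_0(\lambda(a^{-1})f)=\mathcal E_t(f)$. Left multiplication by $a^{-1}$ maps the ball of radius $T$ into the ball of radius $T+t\omega$. Apply the case $t=0$ to $\lambda(a^{-1})f$. ∎

### D.2 A Diffusion with Small Displacement

Let $Z_{ij}$ be independent standard Brownian motions, and let $b_s$ solve the Stratonovich equation
$$db=b\sum_{i\le j}e^{-t(j-i)}E_{ij}\circ dZ_{ij},\qquad b_0=I.$$
The operator $P_s=\mathbb E\lambda(b_s)$ equals $e^{-s\mathcal A/2}$, where $\mathcal A\ge0$ is the self-adjoint operator of the form $\mathcal E_t$; see [24]. The spectral theorem gives
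$$\mathcal E_t(P_s\psi)\le\|\psi\|^2/s.\tag{7}$$

**Lemma 5.** Let $t_0\ge0$ and $l=\sum_{i=1}^{n-1}e^{-2t_0i}$, and suppose that $ls\le1/2$. If $t=t_0+2\sqrt{2s\log(16n)}$, then $|b_s|\le4\sqrt{ns(1+l)}$ with probability at least $1/2$.

*Proof.* Write $b=ue^w$ with $w=\mathrm{diag}(Z_{ii})$. Then
$$du=u\sum_{i<j}e^{w_i-w_j-t(j-i)}E_{ij}\,dZ_{ij}.$$
There is no Itô correction, because $E_{ij}^2=0$ and $w$ is independent of the off-diagonal motions.

By the maximal inequality, with probability at least $7/8$ all $|w_i|$ stay below $\sqrt{2s\log(16n)}$ up to time $s$. Condition on such a path $w$. The scalar coefficients above are then at most $e^{-t_0(j-i)}$. Itô's formula and Grönwall's inequality give $\mathbb E\|u_s\|^2\le ne^{2ls}$, and the same bound for $u_s^{-1}$. By (5),
$$\mathbb E|u_s|^2\le\tfrac n2(e^{2ls}-1)\le2nls.$$

By Markov's inequality, $|u_s|^2>8nls$ has conditional probability at most $1/4$. Unconditionally, $\|w_s\|^2>8ns$ has probability at most $1/8$. So with probability at least $1/2$,
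$$|b_s|\le\sqrt{8ns}\,(1+\sqrt l)\le4\sqrt{ns(1+l)}.\qquad∎$$

### D.3 Completing the Proof

Put $\delta=2p-1$, $\beta=\min\{\frac12,2-2p_0\}$ and $\vartheta=\sigma/5$. Let $j=\max\{1,\lfloor1/(2\delta)\rfloor\}$, so that $j\ge1/(4\delta)$. By polar decomposition, every $\alpha$ with $|\alpha|\le\vartheta$ is a product of $j$ elements of length less than $\sigma\delta$. Lemma 1(ii) gives
$$\mathrm{TV}(M_g,M_{g\alpha})\le j\delta\le1-\beta\qquad(|\alpha|\le\vartheta).\tag{8}$$

**Proof of (a).** Let $D>0$ bound the RMS magnitude. Since $F_n(\sigma)\le25F_n(\vartheta)$, it suffices to show $D\ge cF_n(\vartheta)$.

Put $\gamma=\beta/1024$. Choose $n_0\ge\gamma^{-4}$, depending only on $\beta$, such that $2\omega\sqrt{2\log(16n)}\le\beta n^2/64$ for all $n\ge n_0$.

First let $n<n_0$. Take $|\alpha|=\vartheta$ and apply Markov's inequality to the disjoint open balls of radius $\vartheta/2$ about $I$ and $\alpha$. This gives $\mathrm{TV}(M_I,M_\alpha)\ge1-8D^2/\vartheta^2$. By (8), $D\ge\vartheta\sqrt{\beta/8}$. This suffices because $F_n(\vartheta)\le2n_0^{3/2}\vartheta$.

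Now let $n\ge n_0$. Apply Lemma 2 to (8) and the amenable group $H$. Project the resulting law to $H$ by $bk\mapsto b$. Then multiply on the right by an independent, absolutely continuous element of $H$ of length at most $D$. By (3), we obtain a unit vector $\psi\ge0$ in $L^2(H)$ with
$$\int|b|^2\psi^2\le4D^2,\qquad\langle\lambda(c)\psi,\psi\rangle\ge\beta\quad(c\in H,\ |c|\le\vartheta).$$

Let $t_0\ge0$, take $l$ and $t$ as in Lemma 5, and set $s=\vartheta^2/(16n(1+l))$. Assume for now that $ls\le1/2$. Since $\psi\ge0$, Lemma 5 gives $\langle P_s\psi,\psi\rangle\ge\beta/2$.

For $T=8D/\beta$ we have $\|\psi1_{\{|b|>T\}}\|\le\beta/4$. Lemma 4 and (7) then yield
$$\frac\beta4\le\|1_{\{|b|\le T\}}P_s\psi\|\le\frac{2(T+t\omega)}{(m-2)\sqrt s}.$$
Using $m-2\ge n^2/4$, $\omega\le n^{3/2}$ and the choice of $n_0$, we obtain
$$T+t_0n^{3/2}\ge\frac{\beta n^2\sqrt s}{64}=\frac{4\gamma\vartheta n^{3/2}}{\sqrt{1+l}}.\tag{9}$$

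We apply (9) twice. The condition $ls\le1/2$ will follow from $ls\le\vartheta^2e^{-2t_0}/(16n)$.

- Take $t_0=\gamma^2\min\{\vartheta,\vartheta^2\}$. Then $ls\le\gamma^{-4}/(16n)\le1/2$, and $1+l\le1+1/(2t_0)\le(\gamma\min\{1,\vartheta\})^{-2}$. So (9) gives $T\ge3\gamma^2\min\{\vartheta,\vartheta^2\}n^{3/2}$.
- If $\vartheta\le1$, also take $t_0=0$. Then $ls\le1/2$ and $1+l=n$, so $T\ge4\gamma\vartheta n$.

For $\vartheta>1$ the first bound also controls the term $\vartheta n$. Since $D=\beta T/8$, this proves (a).

**Proof of (b).** For a fixed scheme, (8) and (3) give a unit vector $\psi\ge0$ in $L^2(\mathrm{GL}_n)$ with $\langle\lambda(\alpha)\psi,\psi\rangle\ge\beta$ for all $|\alpha|\le\vartheta$.

Let $\mu_s$ be the bi-$\mathrm O(n)$-invariant lift of the heat kernel of $\mathcal L/2$. The norm of $\lambda(\mu_s)$ equals that of the heat semigroup on the symmetric space. By Lemma 3 it is at most $e^{-s\omega^2/2}$.

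Since $z\coth z\le1+z$ for $z>0$, we have $\mathcal L\|y\|^2\le2m+4\omega\|y\|$. Thus $\varphi(s)=\int|\alpha|^2d\mu_s$ satisfies $\varphi'\le m+2\omega\sqrt\varphi$, which gives $\sqrt{\varphi(s)}\le\sqrt{ms}+2\omega s$.

Take $s=2\omega^{-2}\log(4/\beta)$. Then $\|\lambda(\mu_s)\|\le\beta/4$ and $\sqrt{\varphi(s)}\le C/\sqrt n$. If $\vartheta\ge2\sqrt{\varphi(s)}$, Markov's inequality would give $\langle\lambda(\mu_s)\psi,\psi\rangle\ge3\beta/4$, a contradiction. Hence $\sigma=5\vartheta\le10C/\sqrt n$. ∎
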